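# Camera Pose from Shared Sampling Noise: Blind PnP for Random Point Sets with Unknown Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind perspective-$n$-point (PnP) asks for the pose of a calibrated camera given $n$ image points and $N$ model points, of which $m$ unknown pairs correspond. We recover the pose from the sampling noise that the two sets share. For Poisson point sets with arbitrary unknown intensities, a moment-matching residual far enough below the level of independent sampling certifies that a pose aligns true pairs.

Suppose also that the scene is bounded, that the inliers are spread over surfaces or volumes, and that one patch of fixed size holds a constant share of them and has $C^3$ point densities in both sets. Let $M=n+N$, and let the angular noise $s$ lie between $\sqrt{\log M}/\min(n,N)$ and $M^{-1/7}$. Our solver then finds the pose to within $O(s)$, with probability tending to one, whenever $m^2\ge CnNs^2\log M$. On this class of scenes, the condition is necessary for every estimator, up to the constant. For any fixed $\varepsilon>0$, the solver uses $O(M\log M+M^\varepsilon(nN/m^2)^3)$ operations, whereas RANSAC with uniform sampling needs about $(nN/m)^3$ trials. For $n\asymp N$, the time is $O(N\log N)$ down to an inlier fraction of $N^{-1/6+\varepsilon}$.

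## 1. Introduction

In blind PnP, a calibrated camera must be located from image points and 3D model points that come with no pairing. In real inputs, most points may have no partner. The image shows only part of the model, surfaces hide each other, and the detector responds to structure that the model lacks. This raises three questions: how few true pairs suffice, how fast the pose can be found, and how a correct pose can be told from an accidental alignment.

Bhattacharjee, Campbell and Shome [1] showed that feature averages of the two sets can determine the pose before any pair is formed. Their guarantee with outliers assumes uniform outliers, and their experiments locate the remaining difficulty. When the visible points come from one end of the model, they recover at most one pose in thirty. In one of their real images, only 255 of 12,069 detections belong to the reconstruction. Better features alone cannot remove this obstacle, because unknown clutter can give the image the same expected moments under every pose.

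The fluctuations around the expected moments still depend on the pose. Two independent random point sets leave a predictable amount of sampling noise in the difference of their moments. On average, a mismatch of their densities can only add to this residual. Shared points cancel when the pose aligns them, and this brings the residual below the sampling level. We therefore search for a pose at which the moments agree better than independent samples could.

**Contributions.** We introduce DeficitPnP and prove three results.

- For Poisson point sets with arbitrary intensities, its score gives a lower confidence bound on the number of true pairs that a pose aligns (Theorem 1).
- In bounded scenes with well-spread inliers and one smooth patch (Definition 1), it finds the pose from enough inliers without knowing the clutter, the visible region, $m$ or $s$ (Theorem 2). With $C^3$ densities and the noise range of the abstract, $m^2\ge CnNs^2\log M$ suffices, and the search costs about $(nN/m^2)^3$ beyond a near-linear term (Corollary 1).
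- On the same class, no estimator tolerates fewer inliers by more than a constant factor (Theorem 3).

Table 1 gives examples. In its first three rows, the noise can far exceed the spacing $N^{-1/2}$ of the image points.

| Inliers $m$ | Noise allowed | RANSAC trials | Our operations |
|---|---|---|---|
| $N/100$ | $N^{-1/8}$ | $N^3$ | $N\log N$ |
| $N^{0.85}$ | $N^{-0.15}/\sqrt{\log N}$ | $N^{3.45}$ | $N\log N$ |
| $N^{0.75}$ | $N^{-0.25}/\sqrt{\log N}$ | $N^{3.75}$ | $N^{1.5+\varepsilon}$ |
| $N^{0.5}$ | $N^{-0.5}/\sqrt{\log N}$ | $N^{4.5}$ | $N^{3+\varepsilon}$ |

Table 1. **Guarantees of Theorem 2** for $n=N$ and regular scenes with a $C^3$ patch, up to constant factors. RANSAC samples pairs uniformly.

## 2. Related work

**Blind PnP.** RANSAC [2], alignment [3] and pose clustering [4] build poses from a few candidate pairs. Three uniformly drawn pairs are all correct with probability about $(m/nN)^3$, so this sampling needs cubically many trials even without outliers. SoftPOSIT [5] depends on an initial pose, and learned solvers [6] on training data. Branch and bound [7] maximizes an inlier count globally, but the maximizer can be far from the true pose [1]. The accuracy theorem of MomentPnP [1] treats sampling fluctuations as an error term and does not bound the cost of the search. We use these fluctuations as the signal.

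**Broken samples.** Bai and Hsing [8] and Jiao, Wu and Xu [9] detect dependence between unpaired samples with a known joint law. The closest work to ours is by Gong, Wu and Xu [10]. They correlate the fluctuations of Hermite moments over a net of parameters, solve low-dimensional shuffled regression in near-linear time, and prove a matching second-moment lower bound. Their marginals are known Gaussians, and every point has a partner. We allow unknown marginals and a vanishing fraction of partners, and our lower bound adapts the second-moment method of this line of work. Cancellation between dependent empirical distributions is also used in graph matching [11] and in estimating near-identity transport [12].

**Two-sample statistics.** Subtracting the sampling level from a squared difference is standard in two-sample testing [13, 14], where large values indicate different densities. Twin-beam imaging reads values below the shot-noise level as evidence of paired photons [15], and particle image velocimetry correlates random particle patterns [16]. We prove a finite-sample bound on the lower tail that holds for all intensities and in the presence of misaligned pairs. It has the form of a self-normalized exponential inequality [17].

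**Pose verification.** A contrario tests [18] and the association level of [1] compare an alignment with points that are placed uniformly, at least locally. Structured clutter can violate this reference. Our certificate needs no reference density.

## 3. Problem statement

**Input & camera.** We are given unit bearings $\mathcal U=\{u_i\}\subset\mathbb S^2$ and model points $\mathcal Y=\{y_j\}\subset\mathbb R^3$. A pose $\xi=(R,c)$ with rotation $R$ and center $c$ sees $y$ in the direction
$$p_\xi(y)=R(y-c)/\|y-c\|.$$
We measure pose error by $d(\xi,\xi')=\|R-R'\|+\|c-c'\|$, with the operator norm on matrices.

**Correspondences, outliers & noise.** The input comes from three independent Poisson processes with finite intensities: inlier pairs $(u,y)$, image outliers and model outliers. An *item* is a point of any of the three. Each pair contributes $u$ to $\mathcal U$ and $y$ to $\mathcal Y$, and all labels are hidden. Occluded and undetected model points count as model outliers.

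Let $\mu$ be the intensity of the pairs and $\mu_Y$ its model marginal. Let $\lambda$ and $\Lambda$ be the total intensities of $\mathcal U$ and $\mathcal Y$. The masses of $\mu,\lambda,\Lambda$ are $m,n,N$, and we put
$$M=n+N,\qquad \alpha=m/\sqrt{nN}\le1.$$
The certificate needs nothing more. Recovery uses the following conditions.

**Definition 1 (Regular scene).** Let $A\ge2$, and let $\beta\ge0$ be an integer. A scene with true pose $\xi^\star=(R^\star,c^\star)$ is $(A,\beta)$-regular with noise $s$ if the following hold.

(a) *Extent and noise.* The model and $c^\star$ lie in $[-A,A]^3$, and $\int\|u-p_{\xi^\star}(y)\|\,d\mu\le ms$.

(b) *Spread.* Every ball of radius $r$ has $\mu_Y$-mass at most $Amr^2$.

(c) *One smooth patch.* There is a point $y_0$ with $\|y_0-c^\star\|\ge1/A$ such that:

- every ball of radius $r\le1/A$ about $y_0$ has $\mu_Y$-mass at least $mr^3/A$;
- within distance $1/A$ of $p_{\xi^\star}(y_0)$, the measure $\lambda/n$ has a density of $C^\beta$ norm at most $A$;
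- within distance $1/A$ of $y_0$, the measure $\Lambda/N$ agrees with an average of sheets.

To define a sheet, take orthonormal coordinates $(x,\zeta)\in\mathbb R^2\times\mathbb R$ at $y_0$, with $\zeta$ along the ray from $c^\star$. A sheet is a measure $g(x)\,dx$ on $\{\|x\|<1/A\}$ lifted to a graph $\zeta=f(x)$, where $\|g\|_{C^\beta}\le A$ and $\|f\|_{C^{\beta+1}}\le A$. For $\beta=0$, the densities need only be bounded.

One sheet describes a surface that is not seen edge-on, and parallel sheets describe a volume. A point with the mass bound in (c) exists in any cube that holds a constant share of the inliers, as one sees by repeatedly choosing the heaviest octant. Outside the patch, the outlier intensities are arbitrary. The noise may be biased and may depend on the point.

**Task.** Given $\mathcal U,\mathcal Y$, the expected sizes $n,N$ and the constants $A,\beta$, we estimate $\xi^\star$. The intensities, the patch, $m$ and $s$ are unknown. Real arithmetic, rounding and elementary functions have unit cost.

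## 4. DeficitPnP

### 4.1. Preliminaries

**Cell features.** Let $\mathcal K$ be a finite set of cells. *Cell features* with bound $B$ are measurable maps $\Phi:\mathbb S^2\to[-B,B]^{\mathcal K}$ and $\Psi:\mathbb R^3\to[-B,B]^{\mathcal K}$ whose values have at most one nonzero entry.

**Definition 2 (Sampling deficit).** The residual and the sampling level of cell $k$ are
$$F_k=\sum_i\Phi_k(u_i)-\sum_j\Psi_k(y_j),\qquad Q_k=\sum_i\Phi_k(u_i)^2+\sum_j\Psi_k(y_j)^2.$$
The deficit, its variance proxy and the score at $t>0$ are
$$D=\sum_k(Q_k-F_k^2),\qquad V=\sum_k\Big(Q_k^2-\sum_i\Phi_k(u_i)^4-\sum_j\Psi_k(y_j)^4\Big),\qquad \Gamma=D-512\,tV.$$

These quantities need no correspondences. We compare them with the hidden agreement of the true pairs,
$$S=\sum_{\text{inlier pairs }(u,y)}\langle\Phi(u),\Psi(y)\rangle.$$

**Local moments.** Our features are polynomial moments in small cells, chosen so that smooth densities contribute almost nothing. Fix $\varepsilon>0$ and $J=\lceil48/\varepsilon\rceil$. On $[0,1]^2$, let $\psi$ be the multiple of
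$$\partial_1^\beta\,[x_1(1-x_1)x_2(1-x_2)]^{J+\beta+1}$$
with $\max|\psi|=1$, and let $\psi=0$ elsewhere. Then $\psi$ is $C^J$, and integration by parts shows that it is orthogonal to all polynomials of degree below $\beta$. By compactness of the torus, there is a finite set of offsets $o$ over which the average of $\sum_{k\in\mathbb Z^2}\psi(x-k-o)^2$ is at least some $c_\psi>0$ for every $x$.

The method uses positive constants $\rho,\gamma,\eta,C_1,\tau,\kappa$, which the appendix fixes in this order. They depend only on $A,\beta,\varepsilon$.

A *window* consists of a point $y_w\in\rho\mathbb Z^3\cap[-2A,2A]^3$, a rotation $O$ from a fixed finite $\rho$-net, and an offset $o$. Its weight is $b(y)=\chi((y-y_w)/\rho)$. Here $\chi$ is a fixed $C^{\beta+1}$ piecewise polynomial with values in $[0,1]$ that equals one up to radius 2 and vanishes beyond radius 3.

With $\pi(x)=(x_1,x_2)/x_3$, we define at scale $h$
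$$\psi_k(x)=\psi\big(\pi(Ox)/h-k-o\big)$$
when $(Ox)_3>0$, and $\psi_k(x)=0$ otherwise. The set $\mathcal K$ contains the $O(h^{-2})$ indices whose cell $h(k+o+[0,1]^2)$ meets the disk of radius $1/(2A)$ about the origin. At the pose $(R,c)$, the features are
$$\Phi_k(u)=n^{-1/2}\,\psi_k(R^\top u),\qquad \Psi_k(y)=N^{-1/2}\,b(y)\,\psi_k(y-c).\tag{1}$$
They are cell features with $B^2=1/\min(n,N)$.

**Hypotheses.** At scale $h$, we take centers in $\frac{\eta h}2\mathbb Z^3\cap[-2A,2A]^3$. Rotations come from an $\frac{\eta h}2$-net given by a regular lattice on the faces of the quaternion cube. A *hypothesis* is such a pose together with a window that satisfies $\|y_w-c\|\ge4\rho$. There are $O(h^{-6})$ hypotheses, and $O(1)$ of them lie within $O(h)$ of any pose.

### 4.2. Camera pose estimation

The cells must be numerous enough to reveal the inliers and small enough to suppress the densities. For a guess $a$ of $\alpha$, these requirements give the scale
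$$H(a)=\min\Big\{\frac a{\sqrt{\log M}},\ \Big(\frac aM\Big)^{1/(2\beta+2)}\Big\}.$$

**Step 1: Global search.** Starting from $a=1$, we set $t=\tau\log M/a$ and let $h$ be the largest power of two that is at most $\kappa H(a)$. If $t>\min(n,N)/512$, we report failure. Otherwise we compute the score of every hypothesis at scale $h$ to within $M^{-2}$. In (1), the image features depend only on $R$ and the model features only on $c$, so fast Fourier transforms (FFTs) score all centers at once.

**Step 2: Acceptance.** If the best computed score is at least $4\gamma a$, we accept its pose as $\hat\xi$. Otherwise we halve $a$ and return to Step 1.

**Step 3: Refinement.** We keep $t$ fixed. While $h/2\ge M^{-A}$, we halve $h$, compute the exact scores of the hypotheses within $(2C_1+1)h$ of $\hat\xi$, and move $\hat\xi$ to the best one. We then return $\hat\xi$.

### 4.3. Certification, recovery and optimality

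**Certification.** A high score is evidence of true pairs, whatever the clutter.

**Theorem 1 (Certificate for arbitrary intensities).** *Let the three Poisson processes have arbitrary finite intensities. For fixed cell features with bound $B$ and $0<t\le1/(512B^2)$,*
$$\mathbb E\exp\{t(\Gamma-2S)\}\le1.$$
*Consequently, for any finite family $\mathcal H$ of such triples $(\Phi,\Psi,t)$ fixed in advance, with probability at least $1-\delta$ every member satisfies*
$$2S\ge\Gamma-t^{-1}\log(|\mathcal H|/\delta).$$

For the features (1), $\sqrt{nN}\,S$ is at most the number of true pairs whose two members fall in the same cell. The theorem therefore bounds this number from below at every tested pose. It applies even when the clutter is an independent sample from an exact copy of the object at a wrong pose.

**Recovery.** In a regular scene, a pose near the truth attains a high score, and no distant pose aligns enough pairs to compete.

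**Theorem 2 (Pose recovery with unknown clutter).** *For all $A\ge2$, integers $\beta\ge0$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let a scene be $(A,\beta)$-regular with noise $s$, and suppose that*
$$\alpha\min(n,N)\ge C\log M,\qquad s\le H(\alpha)/C.\tag{2}$$
*With probability at least $1-C/\log M$, DeficitPnP returns a pose with*
$$d(\hat\xi,\xi^\star)\le C(s+M^{-A})$$
*after at most $C\big(M\log M+M^\varepsilon H(\alpha)^{-6}\big)$ operations.*

Here and below, $M\ge2$. App. A.5 extends the theorem to independent samples of fixed sizes. For $n\asymp N\asymp m$, the time is $O(N^{3/2+\varepsilon})$ at $\beta=1$, $O(N^{1+\varepsilon})$ at $\beta=2$, and $O(N\log N)$ from $\beta=3$ on.

**Corollary 1 (Three derivatives).** *For $\beta=3$ and any fixed $\varepsilon>0$, the time in Theorem 2 can be taken to be*
$$O\big(M\log M+M^\varepsilon(nN/m^2)^3\big).$$
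*If $\sqrt{\log M}/\min(n,N)\le s\le M^{-1/7}$, then (2) follows from the single condition $m^2\ge C'nNs^2\log M$, for a constant $C'$.*

**Optimality.** With fewer inliers, the data reveal nothing about the rotation, even when the camera center is known.

**Theorem 3 (No recovery below the threshold).** *Fix a center $c$ and a distribution $P$ on $\mathbb R^3$ whose directions from $c$ have density at most $A_0$ relative to the uniform distribution. Let $m\le\min(N,n/A_0)$. For each pose $\xi=(R,c)$, consider the following scene. The model has intensity $NP$. Each model point $y$ is observed with probability $m/N$, at a bearing with density proportional to $\exp(-\|u-p_\xi(y)\|^2/s^2)$. The image outliers raise the image intensity to the uniform measure of mass $n$.*

*Let $R^\star$ be uniform on $\mathrm{SO}(3)$, and let $s\to0$ with*
$$m^2\le\tfrac15\,nNs^2\log(1/s).$$
*Then, for every fixed $r>0$, every estimator $\hat R$ satisfies*
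$$\Pr[\|\hat R-R^\star\|\le r]\le\Pr[\|I-R^\star\|\le r]+o(1).$$

For example, let $c=0$ and let $P$ be uniform on $\{1\le\|y\|\le2\}$. Then $A_0=1$, the outliers are uniform, and the scene is $(A,\beta)$-regular with noise $s$ for all $A\ge7$ and all $\beta$. In the range of Corollary 1, $\log(1/s)\ge\frac17\log M$. The number of inliers needed on this class is therefore of order
$$s\sqrt{nN\log M},$$
and DeficitPnP attains it.

## 5. Conclusion

Unknown clutter can erase the pose from the expected moments, while shared sampling noise retains it. For Poisson point sets, this noise gives a certificate that needs no model of the clutter. In the setting of Corollary 1, it also gives a solver that needs the optimal order of inliers and runs in near-linear time when $\alpha\ge M^{-1/6+\varepsilon}$.

**Limitations.** The results are theoretical, and we report no experiments. The constants are large, and the one in Lemma A3 comes from compactness. Points must be sampled independently, which excludes regular scan grids and outliers placed after seeing the sample. Recovery needs a smooth patch. We do not claim that the error $O(s)$ or the exponent of the search is optimal.

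**Future work.** Theorem 1 uses no camera geometry and so applies to other alignment problems. The sharp constant in the inlier threshold remains open.

# Supplementary Material

## A. Method details and proofs

### A.1. Proof of the certificate

We write the deficit as a sum over pairs of items, bound one cell, and then combine the cells.

**Pair sums.** For a bounded scalar or vector function $g$ of an item, let
$$U_g=\sum_{\omega\ne\omega'}\langle g(\omega),g(\omega')\rangle,$$
summed over ordered pairs of distinct items. Put $\bar g=\int g$ and $\Sigma_g=\int gg^\top$, with integrals against the intensity of the items. The multivariate Mecke formula [19] says that the expected sum over tuples of distinct points is the integral against the product intensity. It gives
$$\mathbb EU_g=\|\bar g\|^2,\qquad \operatorname{Var}U_g=4\bar g^\top\Sigma_g\bar g+2\operatorname{tr}\Sigma_g^2.\tag{A1}$$
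The variance terms come from two ordered pairs that share one item or both.

Suppose that every value of $g\in\mathbb R^{\mathcal K}$ has at most two nonzero entries. Then $\langle g,x\rangle^2\le2\sum_kg_k^2x_k^2$, so $\|\Sigma_g\|\le2v$ with $v=\max_k\int g_k^2$. Hence
$$\operatorname{Var}U_g\le8v\|\bar g\|^2+8|\mathcal K|v^2.\tag{A2}$$

For each item, define
$$z_k=\Phi_k(u)-\Psi_k(y),\qquad e_k=\Phi_k(u)^2+\Psi_k(y)^2,$$
where the missing member of an outlier contributes zero. Both vectors have at most two nonzero entries, and $z_k^2\le2e_k$. Since $F_k=\sum_\omega z_k$ and $Q_k=\sum_\omega e_k$, expanding the squares gives
$$D=2S-U_z,\qquad V=U_e+2\sum_{\text{inlier pairs}}\sum_k\Phi_k(u)^2\Psi_k(y)^2.\tag{A3}$$

**Lemma A1 (One cell).** *If $g$ is scalar, $|g|\le1$ and $0<t\le1/64$, then*
$$\mathbb E\exp(-tU_g-64t^2U_{g^2})\le1.$$

*Proof.* Let $Z$ be the exponent, and put $v=\int g^2$ and $w=-\mathbb EZ=t\bar g^2+64t^2v^2$.

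*Step 1. An upper bound.* With $q=\sum_\omega g(\omega)^2$, we have $-U_g\le q$ and $q^2\le U_{g^2}+q$. The second inequality gives $q\le1+\sqrt{U_{g^2}}$. Therefore
$$Z\le t+t\sqrt{U_{g^2}}-64t^2U_{g^2}\le\tfrac1{64}+\tfrac1{256}=\tfrac5{256}.$$

*Step 2. The second moment.* By (A1), $\int g^4\le v$ and $64t\le1$,
$$\operatorname{Var}Z\le2t^2(4\bar g^2v+2v^2)+2\cdot64^2t^4(4v^3+2v^2)\le8w\,tv+8t^2v^2.$$
Now $8w\,tv\le w^2+16t^2v^2$ and $t^2v^2\le w/64$. Thus $\mathbb EZ^2\le2w^2+3w/8$.

*Step 3. Conclusion.* We use $e^x\le1+x+x^2$ for $x\le1$. If $w\le1/4$, then
$$\mathbb Ee^Z\le1-w+w/2+3w/8\le1.$$
Otherwise put $\theta=1/(4w)<1$. Step 1 gives $e^Z\le e^{5/256}e^{\theta Z}$, so
$$\mathbb Ee^Z\le e^{5/256}\big(1-\tfrac14+\tfrac18+\tfrac{3\theta}{32}\big)\le\tfrac{31}{32}e^{5/256}<1.\qquad\square$$

Misaligned pairs make different cells dependent. We handle this by Finner's inequality [20]: if $f_k\ge0$ are functions of finitely many independent random elements, and each element enters at most two of the functions, then
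$$\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^2)^{1/2}.$$

*Proof of Theorem 1.* Put $f_k=\exp(-tU_{z_k}-128t^2U_{z_k^2})$. Lemma A1, applied to $g=z_k/(2B)$ with parameter $8B^2t\le1/64$, gives $\mathbb Ef_k^2\le1$.

Partition the items by the support of $z$, which is a subset of $\mathcal K$ with at most two elements. The classes are independent Poisson processes, and $f_k$ depends only on the classes whose support contains $k$. Finner's inequality gives $\mathbb E\prod_kf_k\le1$.

By (A3), $\sum_kU_{z_k}=2S-D$ and $\sum_kU_{z_k^2}\le4U_e\le4V$. Hence $\prod_kf_k\ge\exp\{t(\Gamma-2S)\}$, which proves the first claim. Markov's inequality and a union bound give the second. $\square$

### A.2. Features near the true pose

From here through App. A.5, unnamed constants depend only on $A,\beta,\varepsilon$.

**Lemma A2 (A good hypothesis).** *There are constants $\rho,\gamma,\eta\in(0,1/2)$ with $\eta\le\gamma/8$ such that the following holds in every regular scene. For every $h\le\rho$ with $s\le\eta h$, some nonrandom hypothesis at scale $h$ has $d(\xi,\xi^\star)\le h$ and*
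$$\mathbb ES\ge8\gamma\alpha,\qquad\|\bar z\|^2\le CMh^{2\beta+2},\qquad\max_k\bar e_k\le Ch^2.$$

*Proof.* Let $r_0=\|y_0-c^\star\|\in[1/A,4A]$ and $v_0=(y_0-c^\star)/r_0$. Choose a grid pose with $d(\xi,\xi^\star)\le\eta h$, a window point with $\|y_w-y_0\|<\rho$, and $O$ with $\|Ov_0-(0,0,1)\|\le\rho$. For small $\rho$, these form a hypothesis with any offset. The weight $b$ equals one within distance $\rho$ of $y_0$ and vanishes beyond $4\rho$.

*Step 1. The image density.* A bearing that falls in one of the cells lies within $1/(2A)+\rho+3h<1/A$ of $p_{\xi^\star}(y_0)$. On the cells, the image of $\lambda/n$ under $u\mapsto\pi(OR^\top u)$ therefore has a density of bounded $C^\beta$ norm.

*Step 2. The projected model density.* Consider a sheet $x\mapsto y(x)$ that meets the support of $b$. Over the disk $\|x\|<5\rho$, it stays within $C\rho$ of $y_0$. Put $T(x)=\pi(O(y(x)-c))$.

At $(0,0,r_0)$, the derivative of $\pi$ is $r_0^{-1}[I_2\ 0]$, which annihilates the depth direction. The derivative of $T$ on the disk therefore differs from $r_0^{-1}$ times a fixed orthogonal matrix by at most $C\rho$. Both constants here depend only on $A$. For small $\rho$, the map $T$ is bi-Lipschitz on the disk, and its inverse has bounded derivatives through order $\beta+1$.

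The sheet weighted by $b$ projects to the density $(bg/|\det\partial T|)\circ T^{-1}$. This density vanishes near the boundary of the image of the disk, so its extension by zero has bounded $C^\beta$ norm. Averaging over sheets gives the same bound for the projection of $b\Lambda/N$.

We now fix $\rho$, small enough also that the ball of radius $\rho$ about $y_0$ projects into the disk of radius $1/(2A)$.

*Step 3. Vanishing moments.* For a density $f$ of bounded $C^\beta$ norm, subtracting its Taylor polynomial of degree below $\beta$ on a cell gives
$$\Big|\int\psi(x/h-k-o)f(x)\,dx\Big|\le Ch^{\beta+2}.$$
Hence $|\bar z_k|=|\int\Phi_k\,d\lambda-\int\Psi_k\,d\Lambda|\le C\sqrt M\,h^{\beta+2}$. Summing squares over $O(h^{-2})$ cells gives the second bound. The boundedness of both densities and $b^2\le b$ give the third.

*Step 4. The signal.* The vector $\boldsymbol\psi=(\psi_k)_k$ has norm at most one, depends only on direction, and is $(C/h)$-Lipschitz on the sphere. Thus
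$$\langle\boldsymbol\psi(R^\top u),\boldsymbol\psi(y-c)\rangle\ge\|\boldsymbol\psi(y-c)\|^2-C\|u-p_\xi(y)\|/h.$$
On the support of $b$, we have $\|p_\xi(y)-p_{\xi^\star}(y)\|\le C\eta h$. Integrating against $b\,d\mu$ and using $s\le\eta h$ gives
$$\sqrt{nN}\,\mathbb ES\ge\int b(y)\|\boldsymbol\psi(y-c)\|^2\,d\mu_Y-C\eta m,$$
with $C$ independent of $\eta$. Averaged over the offsets, the integral is at least $c_\psi m\rho^3/A$, so some offset attains this value. We set $\gamma=c_\psi\rho^3/(16A)$ and choose $\eta\le\gamma/8$ with $C\eta\le8\gamma$. $\square$

### A.3. Separation of poses

Points that have the same bearing under two distinct poses lie on a curve, the classical horopter [21]. We need a version that is uniform as the poses approach each other.

**Lemma A3 (Wrong poses align few inliers).** *For every $\theta>0$, there is $\epsilon_0=\epsilon_0(A,\theta)>0$ such that, in every regular scene, every pose $\xi\ne\xi^\star$ with center in $[-2A,2A]^3$ satisfies*
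$$\mu_Y\{y:\|p_\xi(y)-p_{\xi^\star}(y)\|\le\epsilon_0\,d(\xi,\xi^\star)\}\le\theta m.$$

*Proof.* Suppose that the claim fails along a sequence of scenes and poses with $\epsilon_j\to0$.

*Step 1. A limit.* We use the bounded true camera coordinates $x$. The competing camera sees $G_jx+g_j$, where $G_j$ is a rotation and $d_j=\|G_j-I\|+\|g_j\|$ is the pose distance. Along a subsequence,
$$d_j\to d\ge0,\qquad (G_j-I,\,g_j)/d_j\to(W,g),\qquad \|W\|+\|g\|=1.$$
Along a further subsequence, the restrictions of $\mu_Y/m$ to the offending sets converge weakly to a measure $\nu$ of mass at least $\theta$. It gives every open ball of radius $r$ mass at most $Ar^2$.

For large $j$, an offending point satisfies $\|x\times(G_jx+g_j)\|\le C\epsilon_jd_j$ and $x\cdot(G_jx+g_j)\ge0$. Dividing the first inequality by $d_j$ and passing to the limit in both, we find that every nonzero $x$ in the support of $\nu$ satisfies
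$$Wx+g=\zeta x\quad\text{for some real }\zeta\text{ with }1+d\zeta\ge0.$$

*Step 2. The solutions lie on curves.* If $\zeta$ is not an eigenvalue of $W$, then $x=(\zeta I-W)^{-1}g$ lies on a rational curve.

Suppose that $\zeta$ is an eigenvalue. If $d=0$, then $W$ is skew-symmetric, so $\zeta=0$. If $d>0$, then $1+d\zeta$ is a nonnegative eigenvalue of the rotation $I+dW$, so again $\zeta=0$. In both cases $W$ has rank two or vanishes, and $W=0$ forces $g\ne0$. The solutions of $Wx=-g$ therefore form at most a line.

The support of $\nu$ is thus covered by countably many arcs of finite length. Each arc is covered by $O(1/r)$ balls of radius $r$, so it has $\nu$-mass zero. This contradicts the mass bound $\theta$. $\square$

### A.4. Fast evaluation

We enumerate rotations and treat translations by FFT, as in molecular docking [22]. Taylor expansion moves the points to a lattice, as in nonuniform FFTs [23].

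**Lemma A4 (All scores at one scale).** *Let $M$ be large, $n,N\ge1$, $M^{-A}\le h\le\rho$ and $t\le M$. For an input of at most $2M$ points, all scores at scale $h$ can be computed to within $M^{-2}$ in $O(M+M^{\varepsilon/2}h^{-6})$ operations.*

*Proof.* There are $O(1)$ windows, so we fix one.

*Step 1. Separating rotation and center.* For $r\in\{1,2,4\}$, put $X^r_k(R)=\sum_i\Phi_k(u_i)^r$ and $Y^r_k(c)=\sum_j\Psi_k(y_j)^r$. By Definition 2, the score is the sum of a term in $R$ alone, a term in $c$ alone, and
$$2\langle X^1(R),Y^1(c)\rangle-1024\,t\,\langle X^2(R),Y^2(c)\rangle.$$

*Step 2. Compression.* Let $\ell=\eta h/(2\lceil M^{\varepsilon/8}\rceil)$, so that the grid centers belong to $\ell\mathbb Z^3$. Assign each model point to its nearest node $v\in\ell\mathbb Z^3$. For multi-indices $|\sigma|<J$, store
$$w^r_\sigma(v)=N^{-r/2}\sum_{y_j\text{ assigned to }v}b(y_j)^r(y_j-v)^\sigma/\sigma!.$$
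This takes $O(M+\ell^{-3})$ operations. We replace $Y_k^r(c)$ by
$$\sum_{|\sigma|<J}\sum_vw^r_\sigma(v)\,\partial^\sigma(\psi_k^r)(v-c).\tag{A4}$$
For a hypothesis, only arguments of norm at least $\rho/2$ occur, and we set the derivatives to zero elsewhere. We treat the bearings in the same way, as points of $\mathbb R^3$, with the functions $u\mapsto\psi_k(R^\top u)^r$.

Outside radius $\rho/2$, derivatives of order $J$ are $O(h^{-J})$. Each point therefore causes an error $O((\ell/h)^J)=O(M^{-6})$, in at most two cells: its own and that of its node. The vectors $X^r,Y^r$ have $\ell^1$ norm at most $2M$ and $\ell^1$ error $O(M^{-5})$. The score is quadratic in them and $t\le M$, so its error is $O(M^{-3})$.

*Step 3. Cost.* Each node has nonzero derivatives in at most one cell. One vector $X^r(R)$ or $Y^r(c)$ thus costs $O(\ell^{-3})$, and there are $O(h^{-3})$ rotations and $O(h^{-3})$ centers.

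For fixed $R$, substituting (A4) expresses $c\mapsto\langle X^r(R),Y^r(c)\rangle$ as a sum over $\sigma$ of discrete correlations between $w^r_\sigma$ and $\sum_kX^r_k(R)\,\partial^\sigma(\psi_k^r)$. Both arrays have size $O(\ell^{-3})$, so FFTs give the values at all centers in $O(\ell^{-3}\log M)$ operations. The total is $O(M+h^{-3}\ell^{-3}\log M)$, which is within the stated bound. $\square$

### A.5. Proof of the recovery theorem

*Proof of Theorem 2.* We may assume that $M$ is large, since otherwise a large $C$ makes the claim empty. Take $\rho,\gamma,\eta$ from Lemma A2, and set
$$C_1=3/\epsilon_0(A,\gamma/8),\qquad\tau=2(6A+2)/\gamma^2.$$
We choose $\kappa\le\rho$ in Step 3, and the constant in (2) last. Guesses $a\le1$ and scales $h\in[M^{-A},\rho]$ are powers of two.

By (2), $m\ge\alpha\min(n,N)$ is at least a large multiple of $\log M$. Also $\alpha\ge1/M$ and $H(\alpha)\ge1/M$. Every guess $a>\alpha/2$ has $t\le\min(n,N)/512$, and the scale of its global search is at least
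$$\kappa H(\alpha)/4\ge\max(s/\eta,\,M^{-A}).$$

*Step 1. Scores are bounded by true pairs.* There are at most $M^{6A+1}$ combinations of a guess $a>\alpha/2$, a scale and a hypothesis. By Theorem 1, with probability at least $1-1/M$ all of them satisfy
$$\Gamma\le2S+\gamma^2a/2.\tag{A5}$$

*Step 2. Distant poses have little agreement.* A Poisson variable with mean at most $x$ exceeds $2x$ with probability at most $e^{-x/3}$. With probability $1-O(1/M)$, there are therefore at most $2M$ input points and at most $2m$ pairs. Then $S\le2\alpha$ for every hypothesis.

Let $h\ge s/\eta$ and $d(\xi,\xi^\star)>C_1h$. A pair contributes to $S$ only if both members fall in one cell, which implies $\|u-p_\xi(y)\|\le\sqrt2h$. Then either $\|u-p_{\xi^\star}(y)\|>h$ or $\|p_\xi(y)-p_{\xi^\star}(y)\|\le3h$. Each alternative has $\mu$-mass at most $\gamma m/8$, by Markov's inequality and Lemma A3 respectively. The Poisson tail bound and a union bound show that, with probability $1-O(1/M)$,
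$$h\ge s/\eta\ \text{ and }\ d(\xi,\xi^\star)>C_1h\quad\text{imply}\quad S\le\gamma\alpha/2.\tag{A6}$$

*Step 3. The good hypothesis scores high.* Let $\alpha/2<a\le2\alpha/\gamma$ and $s/\eta\le h\le\kappa H(a)$, and take the hypothesis of Lemma A2. The definition of $H$ gives
$$Mh^{2\beta+2}\le\kappa^2a,\qquad th^2\le\tau\kappa^2a.$$
By (A1) and Lemma A2, $\mathbb EU_z\le CMh^{2\beta+2}$ and $\mathbb E[tU_e]\le Cth^2$. We fix $\kappa$ so that $th^2\le1$ and so that $U_z$ and $512tU_e$ both have mean at most $\gamma\alpha/2$.

We have $\int z_k^2\le Ch^2$ and $\int e_k^2\le2B^2\bar e_k\le CB^2h^2$. Since $tB^2\le1$, (A2) gives
$$\operatorname{Var}U_z\le Ch^2,\qquad\operatorname{Var}(tU_e)\le Ct^2(B^2h^4+B^4h^2)\le Ch^2.$$
By Chebyshev's inequality, $U_z\le\gamma\alpha$ and $512tU_e\le\gamma\alpha$, except with probability $Ch^2/\alpha^2$.

With at most $2m$ pairs, the remaining part of $V$ in (A3) is at most $4\alpha^2/m$. It contributes at most $4096\,\tau\alpha(\log M)/m\le\gamma\alpha$ to $512tV$.

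Finally, $Z=\sqrt{nN}\,S$ is a Poisson sum of terms in $[-1,1]$, with mean at least $8\gamma m$. For $0\le\theta\le1$, it satisfies $\mathbb Ee^{-\theta(Z-\mathbb EZ)}\le e^{\theta^2m}$. Taking $\theta=2\gamma$ gives $S\ge4\gamma\alpha$, except with probability $e^{-4\gamma^2m}$. Together, these bounds give
$$\Gamma=2S-U_z-512tV\ge5\gamma\alpha.\tag{A7}$$

There are $O(1)$ such guesses, and their scales form geometric sequences bounded by $C\alpha/\sqrt{\log M}$. The total failure probability is therefore $O(1/\log M)$. From now on, we assume (A5)–(A7) and the count bounds of Step 2.

*Step 4. Acceptance.* At the guess in $(\alpha/2,\alpha]$, Lemma A4 and (A7) give a computed score of at least $5\gamma\alpha-M^{-2}\ge4\gamma a$. The search therefore stops at some $a>\alpha/2$. By (A5), the accepted hypothesis has
$$2S\ge4\gamma a-M^{-2}-\gamma^2a/2\ge3\gamma a.$$
Since $S\le2\alpha$, we obtain $a\le2\alpha/\gamma$, so Step 3 applies to this guess. Since $S>\gamma\alpha/2$, (A6) places the accepted pose within $C_1h$ of $\xi^\star$.

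*Step 5. Refinement.* Suppose that the new scale is $h\ge s/\eta$ and that the current pose is within $2C_1h$ of $\xi^\star$. The good hypothesis at scale $h$ is then among those tested. The winner has $\Gamma\ge5\gamma\alpha$, so (A5) gives $S\ge2\gamma\alpha$. By (A6), it lies within $C_1h$ of $\xi^\star$.

By induction, this holds down to a scale $h'<2\max(s/\eta,M^{-A})$. All later steps together move the pose by at most $(2C_1+1)h'$. This proves the error bound.

*Step 6. Time.* There are $O(\log M)$ guesses, each at a scale of at least $\kappa H(\alpha)/4$. By Lemma A4, they cost $O(M\log M+M^\varepsilon H(\alpha)^{-6})$ in total. Each of the $O(\log M)$ refinement steps tests $O(1)$ hypotheses. One score takes $O(M)$ operations, because the cell indices are integers of size $O(M^A)$ and can be grouped by radix sort. $\square$

*Proof of Corollary 1.* We may assume $\varepsilon<1/7$, and we apply Theorem 2 with $\varepsilon/2$. For $\beta=3$,
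$$H(\alpha)^{-6}\le\alpha^{-6}\log^3M+(M/\alpha)^{3/4},$$
and
$$(M/\alpha)^{3/4}=(M^{6/7})^{7/8}(\alpha^{-6})^{1/8}\le M^{6/7}+\alpha^{-6}.$$
This gives the time bound, since $\alpha^{-6}=(nN/m^2)^3$.

The stated condition reads $\alpha\ge s\sqrt{C'\log M}$. The lower bound on $s$ gives $\alpha\min(n,N)\ge\sqrt{C'}\log M$. The upper bound gives $\alpha/M\ge\sqrt{C'\log M}\,s^8$. Both parts of (2) follow for large $C'$. $\square$

**Fixed counts.** Suppose that the items are three independent i.i.d. samples of sizes $m$, $n-m$ and $N-m$. Before running the solver, keep each input point independently with probability $1/4$. Each item then leaves at least one point with probability $p\le7/16$.

For $j\ge1$ and independent Poisson variables $Z,Z'$ with means $jp$ and $j(1-p)$, Stirling's formula gives
$$\Pr[\mathrm{Bin}(j,p)=i]=\Pr[Z=i]\,\frac{\Pr[Z'=j-i]}{\Pr[Z+Z'=j]}\le C\Pr[Z=i].$$
Given the numbers of surviving items, the fixed-count and Poisson models coincide. The law of the thinned input is thus at most a constant times that of a Poisson scene with intensities $\lambda/4$, $\Lambda/4$ and $\mu/16$. Thinning preserves Definition 1, so Theorem 2 holds with a larger constant.

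### A.6. Proof of the lower bound

We compute inner products of likelihood ratios and show that the data are asymptotically independent of any fixed-resolution description of the rotation. Equation (A8) is a Poisson counterpart of the second-moment formulas for broken samples [8–10].

We use the following facts about the multiple Wiener–Itô integrals $I_j$ of a Poisson process with finite intensity [19, Chs. 12 and 18]. Integrals of different orders are orthogonal, and $\mathbb E[I_j(F)I_j(G)]$ is the sum of $\langle F,G\rangle$ over the $j!$ permutations of the arguments of $G$. For bounded $f$,
$$\mathcal E(f):=e^{-\int f}\prod_{\text{points }x}(1+f(x))=\sum_{j\ge0}I_j(f^{\otimes j})/j!\quad\text{in }L^2.$$

*Proof of Theorem 3.* Let $du$ be the uniform probability measure on the sphere. Under it, $\|u-p\|^2$ is uniform on $[0,4]$ for every unit vector $p$. The noise therefore has mean size at most $s$, and for small $s$ its density satisfies
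$$\varphi(u,p)\le5s^{-2}e^{-\|u-p\|^2/s^2}.$$
The image intensity of the inliers is at most $A_0m\,du$, so the scene is well defined. The intensities $\lambda=n\,du$ and $\Lambda=NP$ do not depend on $R$. Let $\mathbb P_R$ be the law of the data, and let $\mathbb Q$ be the law of independent Poisson processes with these two intensities.

*Step 1. The pair kernel.* Write $v(y)=(y-c)/\|y-c\|$. The density of $\mu$ relative to $\lambda\otimes\Lambda$ is
$$K_R(u,y)=\frac m{nN}\,\varphi(u,Rv(y)).$$
We view it as an operator from $L^2(\Lambda)$ to $L^2(\lambda)$. Its integrals in $u$ and in $y$ are $m/N$ and at most $A_0m/n$. The Schur test and the bound on $\varphi$ give
$$\|K_R\|^2\le A_0\alpha^2,\qquad\|K_R\|_{\rm HS}^2\le5\alpha^2/s^2\le\log(1/s).$$

*Step 2. The likelihood ratio.* Under $\mathbb Q$, define
$$L_R=\sum_{j\ge0}\frac1{j!}\,I_j^{\mathcal U}I_j^{\mathcal Y}(K_R^{\otimes j}),$$
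where the two integrals act on the image and model arguments. The inner product of the $j$th terms of $L_R$ and $L_{R'}$ is
$$\frac1{j!}\sum_{\sigma\in S_j}\ \prod_{\text{cycles }\mathfrak c\text{ of }\sigma}\operatorname{tr}\big[(K_R^*K_{R'})^{|\mathfrak c|}\big].$$
All these traces are nonnegative, because the kernels are. The exponential formula for cycles gives
$$\mathbb E_{\mathbb Q}[L_RL_{R'}]=\exp\sum_{j\ge1}\frac{\operatorname{tr}[(K_R^*K_{R'})^j]}j.\tag{A8}$$
The $j$th trace is at most $\log(1/s)(A_0\alpha^2)^{j-1}$. Since $\alpha^2\log(1/s)\to0$, the series for $L_R$ converges in $L^2(\mathbb Q)$ for small $s$. Uniformly in $R,R'$,
$$1\le\mathbb E_{\mathbb Q}[L_RL_{R'}]\le\exp\big(\langle K_R,K_{R'}\rangle_{\rm HS}+o(1)\big).\tag{A9}$$

For measurable $f,g$ with values in $(-1,0]$, the expansion of $\mathcal E$ gives
$$\mathbb E_{\mathbb Q}[L_R\,\mathcal E^{\mathcal U}(f)\,\mathcal E^{\mathcal Y}(g)]=\exp\int f(u)g(y)\,d\mu.$$
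The generating functionals of the three Poisson processes give the same value for the mean of $\mathcal E^{\mathcal U}(f)\mathcal E^{\mathcal Y}(g)$ under $\mathbb P_R$. Up to constant factors, these functions form a bounded multiplicative class that generates the $\sigma$-field. Hence $L_R=d\mathbb P_R/d\mathbb Q$.

*Step 3. Two random rotations.* Suppose that $\|R-R'\|\ge s^{1/2}$. Directions within distance $s^{1/4}$ of the axis of $R^\top R'$ have $P$-mass $O(s^{1/2})$. Every other direction $v$ has $\|Rv-R'v\|\ge s^{3/4}$, so each bearing is at least $s^{3/4}/2$ from $Rv$ or from $R'v$. Therefore
$$\langle K_R,K_{R'}\rangle_{\rm HS}=\alpha^2\iint\varphi(u,Rv)\varphi(u,R'v)\,du\,dP\le\log(1/s)\big(O(s^{1/2})+2e^{-1/(4\sqrt s)}\big)=o(1).$$

Two independent uniform rotations are closer than $s^{1/2}$ with probability $O(s^{3/2})$. For such pairs, the right side of (A9) is $O(1/s)$. It follows that
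$$\mathbb E_{R,R'}\big[\mathbb E_{\mathbb Q}[L_RL_{R'}]-1\big]\to0.\tag{A10}$$

*Step 4. Conclusion.* Fix $r'>0$, and partition $\mathrm{SO}(3)$ into finitely many sets $E$ of positive probability and diameter at most $r'$. The integrand in (A10) is nonnegative, so its average over $E\times E$ also tends to zero. This average is the $\chi^2$ divergence from $\mathbb Q$ of the law of the data given $R^\star\in E$.

The joint law of the data and the set containing $R^\star$ is thus within $o(1)$ of a product law in total variation. If $\|\hat R-R^\star\|\le r$, that set lies in the ball of radius $r+r'$ about $\hat R$. Hence
$$\Pr[\|\hat R-R^\star\|\le r]\le\Pr[\|I-R^\star\|\le r+r']+o(1).$$
Letting $r'\to0$ completes the proof. $\square$
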